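# Choosing the Number of Cuts in a Randomized Histogram: An $L^1$ Oracle Inequality with Constant One, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruhi (2018) obtained kernel density estimates from histograms with $m$ random cuts and asked for an optimal data-based choice of $m$. We study this question for the $L^1$ error, where the classical guarantee for all densities is the factor 3 of Devroye and Lugosi. Let $R_n^*$ be the expected error of the best $m$ at sample size $n$. We construct a randomized rule whose expected error is, for all large $n$, at most
$$R_n^*+C\,R^*_{\lceil n\log n\rceil}.$$
For Poisson cuts, and for the Gaussian kernel, this holds for every density on $\mathbb R^d$, with $C$ independent of the density. For Ruhi's kernel and other regular nonnegative kernels, it holds for every compactly supported density, with $C$ depending on the density. The order $n\log n$ cannot be increased.

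For compactly supported densities we obtain an exact criterion. One rule can be asymptotically optimal at all such densities with a given rate $R_n^*$ if and only if $R^*_{\lceil n\log n\rceil}/R_n^*\to0$. Otherwise every estimator loses a worst-case factor of at least 2. For classes defined by the second $L^1$ modulus of smoothness, the threshold is $t^2\log^{2/d}(1/t)$.

*Keywords:* Randomized Histogram, Kernel Methods, Bandwidth Selection, Asymptotic Optimality.

# 1 Introduction

A random partition defines a kernel, namely the probability that two points share a cell. Breiman (2000) and Scornet (2016) used this connection function to study random forests. Ruhi (2018) computed it for a partition made by $m$ independent cuts and proved that the resulting estimates are consistent and asymptotically normal. The simulations in that thesis show that the density estimate is sensitive to $m$, and its first open problem is to choose $m$ optimally from the data.

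The $L^1$ error is well suited to this problem. It is finite for all densities, and it is unchanged by the monotone transformations that relate different cut distributions. We determine how closely a data-based choice can approach the best one in this error.

## 1.1 Framework

### 1.1.1 Notations and definitions

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^1(\mathbb R^d)$. The parameter $m$ ranges over $\mathcal M$, which is either $\{1,2,\dots\}$ or $[1,\infty)$. Given kernels $K_m$, put
$$f_{n,m}(x)=\frac1n\sum_{i=1}^nK_m(x-X_i),\qquad R_n(m)=\mathbb E\|f_{n,m}-f\|,\qquad R_n^*=R_n^*(f)=\inf_{m\in\mathcal M}R_n(m).$$
An *estimator* is any $L^1$-valued function of the sample and of independent random numbers. A sequence of estimators $\hat f_n$ is *asymptotically optimal at $f$* if
$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat f_n-f\|}{R_n^*(f)}\le1.$$

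Throughout, $\bar n=\lceil n\log n\rceil$. For $F\in L^1$ we write
$$B_F(m)=\|K_m*F-F\|,\qquad \rho_N(F)=\inf_{m\in\mathcal M}\Big\{B_F(m)+\sqrt{m^d/N}\Big\},$$
$$\omega(F,t)=\sup_{|z|\le t}\|F(\cdot+z)-2F+F(\cdot-z)\|.$$
We abbreviate $B_f$ to $B$. The symbol $\nabla^k$ denotes the array of derivatives of order $k$, and $\delta_x$ is a point mass. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and the kernel family.

## 1.2 Kernels from randomized histograms

With $m$ uniform cuts on each axis of $[0,1]^d$, the connection function is $\prod_j(1-|x_j-z_j|)^m$ (Ruhi, 2018). If the cuts on each axis form a Poisson process of intensity $m$, it is $\prod_je^{-m|x_j-z_j|}$. Normalizing each to have integral one gives
$$K_m^U(x)=\prod_{j=1}^d\frac{m+1}2(1-|x_j|)_+^m,\qquad K_m^P(x)=\prod_{j=1}^d\frac m2e^{-m|x_j|}.$$
All our results are proved under the following conditions.

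**Assumptions (A1):** We have $K_m(x)=m^dL_m(mx)$, and there are constants $0<c_0\le1\le C_0$ such that:

- $L_m$ is an even probability density with covariance matrix $\sigma_m^2\,\mathrm{Id}$.
- $c_0\mathbb 1\{|x|_\infty\le c_0\}\le L_m(x)\le C_0e^{-c_0|x|}$.
- $\|L_m(\cdot+z)-L_m\|\le C_0|z|$ and $\|K_m-K_l\|\le C_0|m-l|$.

Both $K^U$ and $K^P$ satisfy (A1). So do the Gaussian, Epanechnikov and box kernels with bandwidth $1/m$.

We call the family *nested* if, whenever $l\le m$, we have $K_l=K_m*P$ for some probability measure $P$. The Gaussian family is nested. So is $K^P$: in each coordinate, take $P=r\delta_0+(1-r)K_l^P$ with $r=l^2/m^2$.

### 1.2.1 Earlier work on the choice of $m$

For squared error, Stone (1984) proved that cross-validation is asymptotically optimal for all bounded densities. For the $L^1$ error, the plug-in rule of Hall and Wand (1988) and the double kernel method of Devroye (1989) attain or approach the ratio 1 under smoothness and tail conditions.

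Devroye and Lugosi (1996, 1997) gave bandwidth rules whose ratio is asymptotically at most 3 for every density. The oracle inequalities of Goldenshluger and Lepski (2011) also have a leading constant above 1. For an arbitrary finite list of candidate densities, the best factor is 3 if a candidate must be returned and 2 otherwise (Chan et al., 2014; Bousquet, Kane, & Moran, 2019).

### 1.2.2 Limitations of the earlier results

The universal results do not give the ratio 1, and the lower bounds for finite lists do not concern kernel estimates. To our knowledge, no published result gives an $L^1$ oracle inequality for kernel estimates with constant one for all densities, or a necessary and sufficient condition for asymptotic optimality.

Our starting point comes from the estimation of nonsmooth functionals. There one estimates a smooth approximation without bias, and obtains lower bounds from priors with matching moments (Lepski, Nemirovski, & Spokoiny, 1999; Cai & Low, 2011). For discrete distributions, such methods let $n$ observations do the work of $n\log n$ (Valiant & Valiant, 2011; Jiao, Han, & Weissman, 2018). Hao and Orlitsky (2020) proved this distribution by distribution.

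Those results can estimate the distance from an unknown distribution to a *fixed* candidate. Here the candidate uses all $n$ observations, and holding out a fixed fraction would spoil the constant one. We therefore estimate the risk $R_n(m)$ itself.

## 1.3 Outline of the paper

Section 2 bounds the bias and the random variation. Section 3 constructs a rule $\hat m$ and proves that, for large $n$,
$$\mathbb E\|f_{n,\hat m}-f\|\le R_n^*+CR_{\bar n}^*.$$
This holds for all densities when the family is nested. For other families it holds for compactly supported densities, with $C$ depending on $f$ (Theorem 3.4).

Section 4 treats compactly supported densities. It gives the exact criterion for asymptotic optimality (Theorem 4.3), the smoothness threshold (Theorem 4.4), and the sharpness of the remainder (Theorem 4.5).

# 2 Bias and variation of $f_{n,m}$

## 2.1 The order of the bias

The first lemma is a strong converse inequality of a familiar type (Ditzian & Ivanov, 1993). We prove it because $K^U$ is not a scale family.

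Fix a real even Schwartz function $\chi$ with $0\le\hat\chi\le1$, $\hat\chi=1$ on $\{|\xi|\le1/2\}$ and $\hat\chi=0$ on $\{|\xi|\ge1\}$. Put $\chi_r(x)=r^d\chi(rx)$.

**Lemma 2.1.** *For $F\in L^1$ and $l\le m$ in $\mathcal M$,*
$$B_F(m)\le C\omega(F,1/m),\qquad B_F(m)\le CB_F(l),\qquad l^2B_F(l)\le Cm^2B_F(m).$$
*If $F\ne0$, then either $B_F(m)\asymp m^{-2}$ or $m^2B_F(m)\to\infty$.*

*Proof.* The first bound follows from the evenness of $L_m$ and the inequality $\omega(F,st)\le(1+s)^2\omega(F,t)$. For the next two, it suffices to show that
$$B_F(m)\asymp\inf_g\big\{\|F-g\|+m^{-2}\|\Delta g\|\big\},\tag{2.1}$$
where $g$ runs over smooth functions that are integrable together with all their derivatives.

The function $g_r=(\chi_{2r}-\chi_r)*g$ has its spectrum in an annulus. It is obtained from $\Delta g$ by a smooth compactly supported Fourier multiplier, so scaling gives $\|g_r\|\le Cr^{-2}\|\Delta g\|$ and $\|\nabla^3g_r\|\le Cr\|\Delta g\|$. Summing over dyadic scales, we get
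$$\|g-\chi_r*g\|\le Cr^{-2}\|\Delta g\|,$$
and also $\|\nabla^3g\|\le Cr\|\Delta g\|$ when the spectrum of $g$ lies in $\{|\xi|\le r\}$.

By Taylor's formula,
$$\Big\|K_m*g-g-\frac{\sigma_m^2}{2m^2}\Delta g\Big\|\le Cm^{-3}\|\nabla^3g\|,$$
and $\sigma_m\asymp1$. Hence there is $\lambda>0$ such that $B_g(m)\asymp m^{-2}\|\Delta g\|$ whenever the spectrum of $g$ lies in $\{|\xi|\le\lambda m\}$. Approximating $F$ by $\chi_{\lambda m}*g$ gives the upper bound on $B_F(m)$ in (2.1).

For the lower bound, take $g=\chi_{\lambda m}*F$ and $u=F-g$. Then $m^{-2}\|\Delta g\|\le CB_g(m)\le CB_F(m)$.

To bound $\|u\|$, note that the closure of $\{L_m\}$ is a compact set of densities in $L^1$. For $L$ in this set, the measure $\delta_0-L+L*\chi_{\lambda/2}$ has a Fourier transform that never vanishes and tends to 1 at infinity. By Wiener's lemma it has a convolution inverse. By compactness these inverses have bounded norms. Since $\chi_{\lambda m/2}*u=0$, rescaling gives
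$$\|u\|\le C\|u-K_m*u\|\le CB_F(m).$$
This proves (2.1).

Finally, $B_F(1)=0$ forces $\hat F=0$ away from the origin, and so $F=0$. The last assertion now follows from the third inequality of the lemma. $\square$

## 2.2 The order of the variation

Let $v_\tau(s)=\min(s,\sqrt{\tau s})$ for $s\ge0$. This function is increasing, concave and subadditive. Put
$$b_m=C_0m^d,\qquad V_N(m)=\int v_{b_m/N}(K_m*f),\qquad\gamma_f=\int v_1(f)>0.$$

**Lemma 2.2.** *For every density $f$, every $N\ge1$ and all $m\le l$ in $\mathcal M$,*
$$B(m)\le R_N(m)\le B(m)+2V_N(m),\tag{2.2}$$
$$V_N(m)\le C\big(R_N(l)+N^{-1/2}\big),\tag{2.3}$$
$$\gamma_f\min\big(1,\sqrt{m^d/N}\big)\le C\big(R_N(m)+N^{-1/2}\big).\tag{2.4}$$
*If $f$ vanishes outside a bounded set $E$, then $V_N(m)\le C_E\sqrt{m^d/N}$.*

*Proof.* The lower bound in (2.2) is Jensen's inequality. The upper bound holds because $f_{N,m}(x)$ is nonnegative and has variance at most $b_m(K_m*f)(x)/N$.

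Divide $\mathbb R^d$ into a grid of cubes $Q$ of side $c_0/m$, with centres $x_Q$ and probabilities $\mu_Q$. Put $S(m)=\sum_Qv_{1/N}(\mu_Q)$. Since
$$K_m*f(x)\le Cm^d\sum_Q\mu_Qe^{-c_0m|x-x_Q|},$$
subadditivity gives $V_N(m)\le CS(m)$. It also gives $S(m)\le CS(l)$, because each cube of the finer grid meets a bounded number of cubes of the coarser one. Jensen's inequality on each cube gives
$$S(m)\ge\int v_{m^d/N}(f)\ge\gamma_f\min\big(1,\sqrt{m^d/N}\big).$$
If $f$ vanishes outside $E$, the Cauchy–Schwarz inequality gives $S(m)\le C_E\sqrt{m^d/N}$.

It remains to prove $S(m)\le C(R_N(m)+N^{-1/2})$. Let
$$\tilde f_{N,m}=N^{-1}\sum_{i\le P}K_m(\cdot-X_i),$$
where $P$ is an independent Poisson variable with mean $N$. Then
$$\mathbb E\|\tilde f_{N,m}-f_{N,m}\|=\mathbb E|P-N|/N\le N^{-1/2}.\tag{2.5}$$

For $x\in Q$, let $T$ be the contribution to $\tilde f_{N,m}(x)$ of the points in $Q$, and let $T'$ be an independent copy of $T$. The other contributions are independent of $T$, so
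$$\mathbb E|\tilde f_{N,m}(x)-f(x)|\ge\tfrac12\mathbb E|T-T'|.$$
The variable $T-T'$ is distributed as a sum of $P'$ terms with independent random signs, where $P'$ is Poisson with mean $2N\mu_Q$. Each term has size at least $c_0m^d/N$. Khintchine's inequality gives
$$\mathbb E|T-T'|\ge cm^dN^{-1}\mathbb E\sqrt{P'}\ge cm^dv_{1/N}(\mu_Q).$$
Integrate over $x$ and use (2.5). $\square$

We record some consequences for a fixed $f$. Letting $N\to\infty$ and then $m\to\infty$ in (2.2) shows that $R_N^*\to0$. Lemma 2.1 gives $\rho_N(f)\ge c_fN^{-2/(d+4)}$, which dominates $N^{-1/2}$.

Call $m$ *nearly optimal for $N$* if $R_N(m)\le R_N^*+1/N$. For such $m$ and large $N$, (2.2) and (2.4) give
$$c_fN^{-2/(d+4)}\le\rho_N(f)\le B(m)+\sqrt{m^d/N}\le C_fR_N^*.\tag{2.6}$$
In dimension one this lower rate goes back to Devroye and Penrod (1984). If $f$ has compact support, we also have
$$R_N^*(f)\asymp\rho_N(f).\tag{2.7}$$

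# 3 Data-based choice of $m$

Since $|s-t|=s+t-2\min(s,t)$, estimating the risk amounts to estimating an expected minimum. We smooth the minimum on the square-root scale, where Poisson noise has roughly constant size.

## 3.1 A smooth version of the minimum

**Lemma 3.1.** *There are entire functions $H$ on $\mathbb C^2$ and $G$ on $\mathbb C$, real for real arguments, such that for $s,t\ge0$,*
$$|H(s,t)-\min(s,t)|\le Cv_1(\min(s,t)),\qquad cv_1(s)\le G(s)\le Cv_1(s).\tag{3.1}$$
*Moreover, both $\Gamma=H$ and $\Gamma(s,t)=G(s)$ satisfy $|\Gamma(z)|\le Ce^{C\sqrt{|z|}}$ on $\mathbb C^2$, and every partial derivative of order $k\ge1$ satisfies*
$$|\partial^k\Gamma(s,t)|\le C^k\min(s,t)^{-(k-1)/2}\qquad(s,t>0).\tag{3.2}$$

*Proof.* Choose an even Schwartz probability density $\zeta$ on $\mathbb R$ with $\zeta(0)>0$ and Fourier transform supported in $[-1,1]$. It is entire, and $|\zeta(z)|\le C_j(1+|z|)^{-j}e^{|\operatorname{Im}z|}$ for every $j$. Define
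$$M(y_1,y_2)=\iint\min(u_1^2,u_2^2)\,\zeta(u_1-y_1)\zeta(u_2-y_2)\,du_1du_2.$$
This function is entire and even in each variable, so $M(y_1,y_2)=M_0(y_1^2,y_2^2)$ with $M_0$ entire. Put
$$H(s,t)=M_0(s,t)-M_0(s,0)-M_0(0,t)+M_0(0,0),$$
$$G(y^2)=\int|u|\big(\zeta(u-y)-\zeta(u)\big)\,du.$$

Integration by parts gives $|\partial_1M(y)|\le C(1+|y_1|)e^{|\operatorname{Im}y_1|+|\operatorname{Im}y_2|}$. Divide by $2y_1$, using the maximum principle when $|y_1|\le1$. The same argument applies to the second variable and to $G$. In both cases we obtain
$$|\nabla\Gamma(z_1,z_2)|\le C\exp\big(|\operatorname{Im}\sqrt{z_1}|+|\operatorname{Im}\sqrt{z_2}|\big),\tag{3.3}$$
which implies the growth bound.

For $s>0$ and complex $z$, we have $|\operatorname{Im}\sqrt{s+z}|\le|z|/\sqrt s$. So $|\nabla\Gamma|\le Ce^{2k}$ on the polydisc of radius $k\sqrt{\min(s,t)}$ about $(s,t)$. Cauchy's estimates and $(k-1)!\le k^{k-1}$ give (3.2).

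Let $a=\min(s,t)$. The function $H$ vanishes on both axes and is Lipschitz on the positive quadrant by (3.3). Hence $|H(s,t)|\le Ca$, which proves the first part of (3.1) for $a\le1$.

For $a\ge1$, let $\xi_1,\xi_2$ be independent with density $\zeta$. Then
$$\big|\min(|\sqrt s+\xi_1|,|\sqrt t+\xi_2|)-\sqrt a\big|\le|\xi_1|+|\xi_2|.$$
Thus $|M_0(s,t)-a|\le C\sqrt a$. The other three terms of $H$ are bounded by $\mathbb E\xi_1^2$.

Finally, $y\mapsto G(y^2)$ is even, vanishes at 0 and has second derivative $2\zeta(y)$. It is therefore comparable to $\min(y^2,|y|)$. $\square$

For $\tau>0$, write $\Gamma_\tau(s,t)=\tau\Gamma(s/\tau,t/\tau)$. Then (3.1) holds for $H_\tau$ and $G_\tau$ with $v_\tau$ in place of $v_1$. The bound in (3.2) becomes $C^k(\tau\min(s,t))^{-(k-1)/2}$.

## 3.2 An unbiased estimate of the smoothed risk

Let $K,U_1,U_2$ be bounded nonnegative integrable functions, and put $W=K+U_1+U_2$. Let $\tilde f(x)=n^{-1}\sum_YK(x-Y)$, where the sum runs over a Poisson process of intensity $nf$. We wish to estimate
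$$\Phi=\int\mathbb E\,\Gamma_\tau\big(\tilde f(x)+U_1*f(x),\ U_2*f(x)\big)\,dx.$$

Define commuting operators on smooth functions $g(s,t)$ by
$$T_zg(s,t)=n\big[g(s+K(z)/n,t)-g(s,t)\big]+U_1(z)\,\partial_sg(s,t)+U_2(z)\,\partial_tg(s,t).$$
Given a Poisson process $\Pi$ of intensity $\nu f$, set
$$\hat\Phi_x=\Big[\prod_{Y\in\Pi}\big(1+\nu^{-1}T_{x-Y}\big)\Gamma_\tau\Big](0,0),\qquad\hat\Phi=\int\hat\Phi_x\,dx.$$
This statistic does not involve $f$. Note that $\nu$ may be smaller than $n$.

**Lemma 3.2.** *Let $\Gamma$ be either function of Lemma 3.1, and suppose that $W^2\le b_*\min(U_1,U_2)$. Then for every density $f$,*
$$\mathbb E\hat\Phi=\Phi,\qquad\operatorname{Var}\hat\Phi\le\frac{C\|W\|^2}\nu\exp\Big(\frac{Cb_*}{\nu\tau}\Big).$$

*Proof.* For $\mathbf y=(y_1,\dots,y_k)$, put
$$h_k(x,\mathbf y)=\mathbb E\big[T_{x-y_1}\cdots T_{x-y_k}\Gamma_\tau\big]\big(\tilde f(x)+U_1*f(x),\,U_2*f(x)\big).$$
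We first show that
$$\mathbb E\hat\Phi_x=h_0(x),\qquad\mathbb E[\hat\Phi_x\hat\Phi_{x'}]=\sum_{k\ge0}\frac1{\nu^kk!}\int h_k(x,\mathbf y)h_k(x',\mathbf y)f^{\otimes k}(\mathbf y)\,d\mathbf y.\tag{3.4}$$
This is a form of the Poisson chaos expansion (Last & Penrose, 2011), and it can be checked directly.

On the exponential $e^{z_1s+z_2t}$, the operator $T_{x-y}$ is multiplication by
$$q(y)=n\big(e^{z_1K(x-y)/n}-1\big)+z_1U_1(x-y)+z_2U_2(x-y).$$
In this case $h_k=q(y_1)\cdots q(y_k)\exp(\int qf)$. For two such multipliers $q$ and $q'$,
$$\mathbb E\prod_{Y\in\Pi}\Big(1+\frac{q(Y)}\nu\Big)\Big(1+\frac{q'(Y)}\nu\Big)=\exp\Big(\int qf+\int q'f+\frac1\nu\int qq'f\Big).$$
This proves (3.4), in bilinear form, for exponentials.

By the growth bound and Cauchy's estimates, the numbers $a_{ij}=\partial_s^i\partial_t^j\Gamma_\tau(0,0)$ are absolutely summable. Hence $\Gamma_\tau(s,t)$ is the average of $e^{z_1s+z_2t}\sum a_{ij}z_1^{-i}z_2^{-j}$ over the torus $|z_1|=|z_2|=1$. Fubini's theorem now gives (3.4).

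Since $\Gamma_\tau(0,0)=0$, the same representation gives
$$|\hat\Phi_x|\le A^{|\Pi|}\sum_{Y\in\Pi}W(x-Y)$$
for some finite nonrandom $A$. So we may integrate (3.4) in $x$ and $x'$. In particular $\mathbb E\hat\Phi=\Phi$.

Next, let $a(x)=\min(U_1*f(x),U_2*f(x))$, so that $W^2*f\le b_*a$. If $a(x)=0$, then $T_{x-y}=0$ for $f$-almost every $y$, and we may ignore such $x$.

The value of $T_zg$ is $W(z)$ times an average of first derivatives of $g$, taken at points shifted to the right. Therefore, for $k\ge1$,
$$|h_k(x,\mathbf y)|\le C^k(\tau a(x))^{-(k-1)/2}\prod_{j=1}^kW(x-y_j).$$
The Cauchy–Schwarz inequality for the measure $W(x-y_1)\,dx$ gives
$$\Big(\int|h_k(x,\mathbf y)|\,dx\Big)^2\le C^{2k}\|W\|\int W(x-y_1)\prod_{j=2}^k\frac{W(x-y_j)^2}{\tau a(x)}\,dx.$$
Integrating against $f^{\otimes k}$ bounds this by $C^{2k}\|W\|^2(b_*/\tau)^{k-1}$. Summing over $k\ge1$ in (3.4) gives the variance bound. $\square$

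## 3.3 The oracle inequality

**Theorem 3.3.** *Assume (A1). There is a randomized data-based rule $\hat m\in\mathcal M$ such that, for every density $f$ on $\mathbb R^d$, every $n\ge2$, and all $m\le l\le n^2$ in $\mathcal M$,*
$$\mathbb E\|f_{n,\hat m}-f\|\le R_n(m)+CR_{\bar n}(l)+Cn^{-9/20}.$$
*The rule and the constant $C$ do not depend on $f$.*

*Proof.* The loss is at most 2, so we may assume that $n$ is large. Put
$$\mathcal G=\mathcal M\cap n^{-1}\mathbb Z\cap[1,n^2],\qquad\epsilon_n=n^{-9/20},\qquad r=301,\qquad\nu=\frac n{2r},\qquad V=V_{\bar n}.$$
Rounding $m$ and $l$ down to $\mathcal G$ preserves their order and changes the risks by at most $C_0/n$. So it suffices to consider $m,l\in\mathcal G$.

**Step 1: the statistics.** For any $m,l\in\mathcal G$, let
$$b=\max(b_m,b_l),\qquad Z=\frac{b_mK_m+b_lK_l}b,\qquad\tau=\frac{C_1b}{\bar n}.$$
Apply Lemma 3.2 with $\Gamma=H$, $K=K_m$, $U_1=Z$ and $U_2=K_l+Z$. Here $W\le3(K_m+K_l)$, so $\|W\|\le6$ and $W^2\le18bZ$. If the constant $C_1$ is large enough, then $\operatorname{Var}\hat\Phi\le Cn^{-24/25}$.

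Put $\Psi_{m,l}=2+2\int Z-2\hat\Phi$ and $s=Z*f$. We have
$$\mathbb E\|\tilde f_{n,m}-K_l*f\|=2+2\int Z-2\int\mathbb E\min\big(\tilde f_{n,m}+s,\ K_l*f+s\big).$$
The expected minimum is at most $s+\min(K_m*f,K_l*f)\le2s$. By (3.1) and concavity, replacing the minimum by $H_\tau$ therefore costs at most $C\int v_\tau(s)$.

Since $v_\tau(\theta x)\le v_{\theta\tau}(x)$ for $0<\theta\le1$, subadditivity gives $\int v_\tau(s)\le C(V(m)+V(l))$. Using (2.5), we obtain a constant $C_2$ with
$$|\mathbb E\Psi_{m,l}-R_n(m)|\le C_2\big(V(m)+V(l)\big)+B(l)+n^{-1/2}.\tag{3.5}$$

Now apply Lemma 3.2 with $\Gamma=G$, $K=0$, $U_1=U_2=K_m$ and $\tau=C_1b_m/\bar n$. By (3.1), a fixed multiple $D_m$ of the resulting statistic satisfies
$$C_2V(m)\le\mathbb ED_m\le CV(m),\qquad\operatorname{Var}D_m\le Cn^{-24/25}.$$

**Step 2: simultaneous accuracy.** Split the sample into $r$ blocks of size $\lfloor n/r\rfloor$. From each block take an independent Poisson number of points with mean $\nu$. If some block is too short, set $\hat m=1$. This has probability at most $Ce^{-cn}$. For the analysis we may extend the blocks by unobserved points, so that they give $r$ independent Poisson processes of intensity $\nu f$.

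Let $\hat\Psi_{m,l}$ be the median of the $r$ values of $\Psi_{m,l}$. Let $\hat D_m$ be $\epsilon_n$ plus the median of the $r$ values of $D_m$.

By Chebyshev's inequality, each single value misses its mean by more than $\epsilon_n$ with probability at most $Cn^{-3/50}$. Each median does so with probability at most $Cn^{-9}$. There are at most $2n^6$ medians. Hence there is an event $\Omega$ of probability at least $1-Cn^{-3}$ on which no block is too short and, for all $m,l\in\mathcal G$,
$$0\le\hat D_m\le CV(m)+2\epsilon_n,\qquad|\hat\Psi_{m,l}-R_n(m)|\le e_{m,l}+B(l),\tag{3.6}$$
where $e_{m,l}=\hat D_m+\hat D_l+2\epsilon_n$.

**Step 3: the choice of $l$.** We use a comparison in the manner of Lepski (1990). Define
$$A_{m,l}=\max_{k\in\mathcal G,\,k\ge l}\big(|\hat\Psi_{m,l}-\hat\Psi_{m,k}|-e_{m,l}-e_{m,k}\big)_+.$$
For each $m$, let $\hat l$ minimize $A_{m,l}+e_{m,l}$ over $\mathcal G$, and put $\hat R(m)=\hat\Psi_{m,\hat l}$.

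On $\Omega$, Lemma 2.1 and (3.6) give $A_{m,l}\le CB(l)$. Fix any $l\in\mathcal G$. If $\hat l\le l$, then
$$|\hat R(m)-\hat\Psi_{m,l}|\le A_{m,\hat l}+e_{m,\hat l}+e_{m,l}\le A_{m,l}+2e_{m,l}.$$
If $\hat l>l$, then $e_{m,\hat l}\le A_{m,l}+e_{m,l}$ and $B(\hat l)\le CB(l)$. In either case (3.6) yields
$$|\hat R(m)-R_n(m)|\le3\hat D_m+C\big(B(l)+V(l)+\epsilon_n\big).\tag{3.7}$$

**Step 4: the choice of $m$.** Let $\hat m$ minimize $\hat R(m)+3\hat D_m$ over $\mathcal G$. Applying (3.7) at $\hat m$ and at $m$ shows that, on $\Omega$,
$$R_n(\hat m)\le R_n(m)+C\big(V(m)+B(l)+V(l)+\epsilon_n\big).$$
For $m\le l$, (2.2) and (2.3) bound the last term by $C(R_{\bar n}(l)+\epsilon_n)$. Off $\Omega$ we use $R_n(\hat m)\le2$.

Finally, changing one observation changes $\|f_{n,m}-f\|$ by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), this loss exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. Therefore
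$$\mathbb E\max_{m\in\mathcal G}\big(\|f_{n,m}-f\|-R_n(m)\big)\le C\sqrt{(\log n)/n},$$
and the theorem follows. $\square$

**Theorem 3.4.** *Assume (A1). The rule $\hat m$ satisfies*
$$\mathbb E\|f_{n,\hat m}-f\|\le R_n^*(f)+CR^*_{\bar n}(f)\qquad\text{for all }n\ge n_0(f)$$
*in each of the following cases.*

*(i) The family is nested and $f$ is any density on $\mathbb R^d$. Here $C$ does not depend on $f$.*

*(ii) The density $f$ has compact support. Here $C$ may depend on $f$.*

*In both cases, $f_{n,\hat m}$ is asymptotically optimal at $f$ if $R_{\bar n}^*(f)/R_n^*(f)\to0$.*

*Proof.* Let $m$ be nearly optimal for $n$, and let $l$ be nearly optimal for $\bar n$. By (2.6), both are at most $n^2$ for large $n$, and $n^{-9/20}=o(R_{\bar n}^*)$. If $m\le l$, Theorem 3.3 gives the result. So suppose that $m>l$.

In case (i), write $K_l=K_m*P$. Then
$$f_{n,l}-f=P*(f_{n,m}-f)+P*(f-K_m*f)+(K_l*f-f).$$
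Lemma 2.1 gives $R_n(l)\le R_n(m)+CB(l)\le R_n(m)+CR_{\bar n}(l)$. Apply Theorem 3.3 to the pair $(l,l)$.

In case (ii), (2.6) and (2.7) give
$$\sqrt{m^d/\bar n}\le C_f\sqrt{n/\bar n}\,\rho_n(f)\le C_f\,\rho_{\bar n}(f).$$
Also $B(m)\le CB(l)$. Hence $R_{\bar n}(m)\le C_fR^*_{\bar n}$. Apply Theorem 3.3 to the pair $(m,m)$. $\square$

# 4 When asymptotic optimality is possible

For the converse results we add an oscillation to a density. The estimator should keep this oscillation, unless a finer perturbation cancels it outside a small set. We arrange that the data cannot tell which case holds. Hidden fine perturbations also underlie the lower bounds of Chan et al. (2014) and Bousquet et al. (2019). To match Theorem 3.4, ours must be hidden at the coarsest possible scale.

## 4.1 Two priors

**Lemma 4.1.** *For $0<\varepsilon<1/2$ there are laws $\pi_0,\pi_1$ on $\mathbb R$, with all moments finite, such that*
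$$\mathbb E_{\pi_0}|\theta|\le\varepsilon,\qquad|\mathbb E_{\pi_1}\theta|\le\varepsilon,\qquad\mathbb E_{\pi_1}|1+\theta|\le1+\varepsilon,\qquad\big|\mathbb E_{\pi_1}|\theta|-2\big|\le3\varepsilon.$$
*For all real $y$ and $t\ne0$, the two mixtures of $\operatorname{Poisson}((y+t\theta)^2)$ are within $C_\varepsilon e^{-c_\varepsilon/t^2}$ in total variation.*

*Proof.* Let $P=(1-\varepsilon)\delta_{-1}+\varepsilon\delta_{(1-\varepsilon)/\varepsilon}$. Under $P$ we have $\mathbb E\theta=0$, $\mathbb E|1+\theta|=1$ and $\mathbb E|\theta|=2-2\varepsilon$.

Put $q=(P-\delta_0)*\chi_{2\kappa}$, using the one-dimensional $\chi$. Then $\int q=0$. Since $P-\delta_0$ has mass and mean zero, Taylor's formula gives $\int(1+|x|)|q(x)|\,dx\le C_\varepsilon\kappa$ for $\kappa\le1$. Define
$$\pi_0=\frac{\delta_0+q_+}{1+\int q_+},\qquad\pi_1=\frac{P+q_-}{1+\int q_+}.$$
For small $\kappa$ these laws satisfy the four bounds. Their Fourier transforms agree on $[-\kappa,\kappa]$.

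Take a finitely supported sequence with $|\alpha_k|\le1$, and put
$$w(\theta)=\sum_k\alpha_ke^{-z^2}\frac{z^{2k}}{k!},\qquad z=y+t\theta.$$
This is a polynomial times a Gaussian. For complex $\theta$,
$$|w(\theta)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2t^2(\operatorname{Im}\theta)^2}.$$

For $h\ge1$, the function $w_h=\frac12[w(\cdot+ih)+w(\cdot-ih)]$ has Fourier transform $\cosh(h\xi)\hat w(\xi)$. Define $k_h$ by
$$\hat k_h(\xi)=\frac{1-\hat\chi(\xi/\kappa)}{\cosh(h\xi)}.$$
The $L^1$ norm of $k_h$ is bounded by a constant times the sum of the $L^2$ norms of $\hat k_h$ and its derivative. So $\|k_h\|\le C_\varepsilon e^{-\kappa h/4}$.

The spectrum of $w-k_h*w_h$ lies in $[-\kappa,\kappa]$. Hence
$$\Big|\int w\,d(\pi_1-\pi_0)\Big|=\Big|\int k_h*w_h\,d(\pi_1-\pi_0)\Big|\le C_\varepsilon e^{2t^2h^2-\kappa h/4}.$$
Take $h=\kappa/(16t^2)$, and then the supremum over $(\alpha_k)$. If this $h$ is below 1, the claim follows by enlarging $C_\varepsilon$. $\square$

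## 4.2 An undetectable perturbation

Let $I=(0,1)^d$, and fix a bounded set $E\supset I$. Let $\mathcal B$ be the set of functions $F\ge0$ that vanish outside $E$, are continuous on $I$, and satisfy
$$3\le\int F\le6,\qquad\big|\{x\in I:F(x)>2\}\big|\ge3/4.$$
For given estimators $\hat f_n$, write $\mathcal R_n(f)=\mathbb E_f\min(1,\|\hat f_n-f\|)$.

**Proposition 4.2.** *For $0<\eta<1$ there is a constant $A$, depending only on $\eta$, $E$ and the kernel family, with the following property. Let $F\in\mathcal B$, let $a_n\to0$ with $a_n\ge A\rho_n(F)$ for large $n$, and put*
$$J_n=\big\lceil(a_n^2\,n\log n)^{1/d}\big\rceil.$$
*For all large $n$ and every estimator $\hat f_n$, there is $p\in C_c^\infty(I)$ with $F+p\ge0$ such that*
$$\|p\|\le Aa_n,\qquad\omega(p,t)\le Aa_n\min(1,t^2J_n^2)\quad(t>0),\tag{4.1}$$
*and the density $f=(F+p)/\int(F+p)$ satisfies*
$$\mathcal R_n(f)\ge(2-\eta)R_n^*(f)+a_n/A.$$

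*Proof.* Write $a=a_n$ and $J=J_n$. We choose a small $\varepsilon$ depending on $\eta$, then a large integer $\Lambda$, and then $A$. In this proof, $C$ may depend on $E$ but not on $F$ or $\varepsilon$. All bounds are for large $n$.

**Step 1: the oscillation.** Choose a smooth $\psi$, compactly supported in $\{x\in I:F(x)>2\}$, with $0\le\psi\le1$ and $\int\psi\ge1/2$. Put
$$m_0=\big\lceil(\varepsilon^2a^2n)^{1/d}\big\rceil,\qquad m_1=\lceil\varepsilon^2m_0\rceil,\qquad e(x)=\psi(x)\cos(\varepsilon m_0x_1).$$
Since $a\ge c_Fn^{-2/(d+4)}$, we have $m_0\to\infty$. Also $m_0/J\to0$, $\int e\to0$ and $1/4\le\|e\|\le1$.

We have $\|\nabla^2e\|\le C(\varepsilon m_0)^2$, so $B_e(m_0)\le C\varepsilon$. Integration by parts and the translation bound in (A1) give $\|K_{m_1}*e\|\le C\varepsilon$.

Some $m'$ satisfies $B_F(m')+\sqrt{m'^d/n}\le2a/A$. If $A\ge2\varepsilon^{-d-1}$, then $m'\le m_1\le m_0$. Lemma 2.1 gives
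$$B_F(m_i)+\sqrt{m_i^d/n}\le C\varepsilon a\qquad(i=0,1).\tag{4.2}$$

**Step 2: the fine perturbation.** Divide $I$ into cubes $Q$ of side $1/(\Lambda J)$. Fix $\beta\in C_c^\infty(I)$ with $0\le\beta\le1$ and $\int\beta\ge1-\varepsilon$. Let $\beta_Q$ be its copy on $Q$, of the same height, and let $e_Q$ be the value of $e$ at the centre of $Q$. Then
$$\Big\|e-\sum_Qe_Q\beta_Q\Big\|\le\varepsilon+o(1).$$

From now on, sums run over the cubes with $e_Q\ne0$. These lie in $\{F>2\}$. Under hypothesis $i\in\{0,1\}$, draw the $\theta_Q$ independently from $\pi_i$ and set
$$u=\sum_Q\Big[\big(1+\tfrac12ae_Q\theta_Q\big)^2-1\Big]\beta_Q,\qquad p=ae+u.$$
Then
$$F+p=\Big(F+ae-\sum_Q\beta_Q\Big)+\sum_Q\big(1+\tfrac12ae_Q\theta_Q\big)^2\beta_Q,\tag{4.3}$$
and both terms are nonnegative.

Up to a term of expected norm $o(a)$, the function $u$ equals $a\sum e_Q\theta_Q\beta_Q$. Moreover, by independence,
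$$\mathbb E\Big\|K_{m_1}*\sum_Qe_Q(\theta_Q-\mathbb E\theta_Q)\beta_Q\Big\|\le C_\varepsilon\Big(\frac{m_1}J\Big)^{d/2}\int\sqrt{K_{m_1}*\mathbb 1_I}\longrightarrow0.$$
Lemma 4.1 and the inequalities of Markov and Chebyshev show that the following hold with probability tending to one.

- Under both hypotheses, $\|u\|\le Ca$ and $\|\nabla^2u\|\le C_\varepsilon a(\Lambda J)^2$.
- Under hypothesis 0, $\|u\|\le C\varepsilon a$.
- Under hypothesis 1, $\|u\|\ge2a\|e\|-C\varepsilon a$, $\ \|p\|\le a\|e\|+C\varepsilon a$, and $\|K_{m_1}*u\|\le C\varepsilon a$.

Call such draws *good*. They satisfy (4.1) when $A$ is large. They also satisfy $|\int p|\le C\varepsilon a$, since $|\int u|\le\|K_{m_1}*u\|$.

Put $f_*=(F+ae)/\int F$ and $\ell=a\|e\|/\int F$, so that $a/24\le\ell\le a/3$. Under hypothesis $i$, bound $R_n^*(f)$ by $R_n(m_i)$ and use Lemma 2.2 and (4.2). For the bias of $p$, use
$$B_p(m_0)\le aB_e(m_0)+2\|u\|,\qquad B_p(m_1)\le\|p\|+\|K_{m_1}*p\|.$$
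For good draws we get
$$\begin{aligned}
\text{hypothesis 0:}&\quad\|f-f_*\|\le C\varepsilon a,&&R_n^*(f)\le C\varepsilon a,\\
\text{hypothesis 1:}&\quad\|f-f_*\|\ge2\ell-C\varepsilon a,&&R_n^*(f)\le\ell+C\varepsilon a.
\end{aligned}\tag{4.4}$$

**Step 3: the hypotheses cannot be distinguished.** Consider a Poisson process of intensity $n(F+p)$. By (4.3), it is a superposition of one process not involving $\theta$ and one process for each cube. In each of the latter, the locations given the count do not involve $\theta$.

The count in $Q$ has mean $(y_Q+t_Q\theta_Q)^2$, where
$$y_Q^2=n\int\beta_Q,\qquad t_Q^2\le\frac{na^2}{(\Lambda J)^d}\le\frac1{\Lambda^d\log n}.$$
By Lemma 4.1, the two mixture laws of the process are within $C_\varepsilon(\Lambda J)^dn^{-c_\varepsilon\Lambda^d}$ in total variation. This tends to zero when $\Lambda$ is large.

The first term of (4.3) has mass at least $3/2$. So the process has at least $n$ points with probability tending to one, uniformly in $\theta$. On this event, $n$ points chosen at random from it form a sample from $f$. Hence the two mixture laws $\mathbb P_0,\mathbb P_1$ of $(X_1,\dots,X_n)$ are within $o(1)$ in total variation.

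**Step 4: the loss.** Let $\mathcal E=\{\|\hat f_n-f_*\|\le\sqrt\varepsilon\,a\}$.

If $\mathbb P_0(\mathcal E^c)\ge\varepsilon^{1/4}$, then some good draw under hypothesis 0 has $\mathbb P_f(\mathcal E^c)\ge\varepsilon^{1/4}/2$. For this draw,
$$\mathcal R_n(f)\ge\tfrac12\varepsilon^{1/4}(\sqrt\varepsilon-C\varepsilon)a.$$
Otherwise, by Step 3, some good draw under hypothesis 1 has $\mathbb P_f(\mathcal E)\ge1-2\varepsilon^{1/4}$. For this draw,
$$\mathcal R_n(f)\ge(1-2\varepsilon^{1/4})(2\ell-C\sqrt\varepsilon\,a).$$
By (4.4), when $\varepsilon$ is small each bound is at least $(2-\eta)R_n^*(f)+\varepsilon a$. $\square$

### 4.2.1 Passing to a single density

Fix $g\in C_c^\infty(I)$ with $0\le g\le4$ and $|\{g=4\}|\ge7/8$. Let $F_0$ be either $g$, or $g$ plus a compactly supported density located away from $I$.

Given a sequence of estimators, we apply Proposition 4.2 repeatedly. At step $k$ we apply it to $F_{k-1}$, with parameters $\eta_k$ and $A_k$, at a sample size $n_k$. We set $F_k=F_{k-1}+p_k$, and we write $s_k$ for the resulting margin $a_{n_k}/A_k$.

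Since $a_n\to0$, we may take $n_k>n_{k-1}$ so large that
$$\|p_k\|\le2^{-k}\min\Big(\frac14,\ \min_{j<k}\frac{s_j}{n_j}\Big).$$
Then every $F_k$ belongs to $\mathcal B$, and $F_k$ converges in $L^1$ to some $F$. The corresponding densities $f^{(k)}$ and $f$ satisfy $\|f-f^{(k)}\|\le2^{-k}s_k/n_k$.

A coupling of the samples shows that $\mathcal R_n$ is $(n+1)$-Lipschitz on densities, and that $R_N^*$ is 2-Lipschitz for every $N$. Therefore, for all large $k$,
$$\mathbb E_f\|\hat f_{n_k}-f\|\ge(2-\eta_k)R_{n_k}^*(f)+s_k/2.\tag{4.5}$$
At each step, $n_k$ may be taken from any prescribed infinite set.

## 4.3 A necessary and sufficient condition

**Theorem 4.3.** *Assume (A1). Let $f_0$ be a compactly supported density, and let $\mathcal F$ be the class of compactly supported densities $f$ with $R_n^*(f)\asymp R_n^*(f_0)$ as $n\to\infty$.*

*(i) If $R_{\bar n}^*(f_0)/R_n^*(f_0)\to0$, then $f_{n,\hat m}$ is asymptotically optimal at every $f\in\mathcal F$.*

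*(ii) Otherwise, every sequence of estimators satisfies*
$$\sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\frac{\mathbb E\|\hat f_n-f\|}{R_n^*(f)}\ge2.$$

*Proof.* Part (i) follows from Theorem 3.4.

For (ii), write $\rho_n=\rho_n(f_0)$ and $B_0=B_{f_0}$. By (2.7), there is $\alpha>0$ such that $\rho_{\bar n}\ge\alpha\rho_n$ on an infinite set $\mathcal N$. This rules out $B_0(m)\asymp m^{-2}$, so $m^2B_0(m)\to\infty$ by Lemma 2.1.

Translate $f_0$ so that its support is at distance at least 2 from $I$. Use Section 4.2.1 with $F_0=g+f_0$ and a fixed $\eta$, so that $A$ is fixed too. Constants below may depend on $f_0$ and $\eta$, but not on $k$.

The function $F_{k-1}-f_0$ is smooth and compactly supported, so its bias is $o(B_0(m))$. The values of $m$ that nearly attain $\rho_n$ tend to infinity. Hence $\rho_n(F_{k-1})\le2\rho_n$ for large $n$, and we may take $a_n=2A\rho_n$ at every step.

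For large $n\in\mathcal N$, let $l=\lfloor(\alpha^2\rho_n^2\bar n/4)^{1/d}\rfloor$. Then
$$B_0(l)\ge\rho_{\bar n}-\sqrt{l^d/\bar n}\ge\alpha\rho_n/2.$$
Since $J_n\asymp l$, Lemma 2.1 gives $a_n\le CB_0(J_n)$.

Choose the $n_k\in\mathcal N$ so sparse that $j_k=J_{n_k}$ increases and
$$B_0(j_{k+1})\le\tfrac12B_0(j_k),\qquad j_{k+1}^2B_0(j_{k+1})\ge2j_k^2B_0(j_k).$$
By (4.1),
$$\sum_kB_{p_k}(m)\le C\sum_{j_k\ge m}B_0(j_k)+Cm^{-2}\sum_{j_k<m}j_k^2B_0(j_k).$$
Each sum on the right is at most twice its largest term. Lemma 2.1 therefore bounds the total by $CB_0(m)$. Also $B_g(m)\le Cm^{-2}\le CB_0(m)$. Thus $B_F\le CB_0$.

Conversely, integrating over the points within distance 1 of the support of $f_0$ gives $B_F(m)\ge B_0(m)-Ce^{-cm}$. Together with $B_F(m)\ge c_Fm^{-2}$, this shows that $B_F\asymp B_0$. So $f\in\mathcal F$ by (2.7).

By (4.5), the upper limit at $f$ is at least $2-\eta$. Since $\eta$ is arbitrary, (ii) follows. $\square$

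## 4.4 The smoothness threshold

Call $\varphi:(0,1]\to(0,\infty)$ a *modulus* if $\varphi$ is nondecreasing and $\varphi(t)/t^2$ is nonincreasing. Let $\mathcal H(\varphi)$ be the class of densities supported in $[0,1]^d$ with $\omega(f,t)=O(\varphi(t))$.

**Theorem 4.4.** *Assume (A1), and let $\varphi$ be a modulus. If*
$$\varphi(t)=O\big(t^2\log^{2/d}(1/t)\big)\qquad(t\to0),\tag{4.6}$$
*then $f_{n,\hat m}$ is asymptotically optimal at every $f\in\mathcal H(\varphi)$. If (4.6) fails, then for every sequence of estimators some $f\in\mathcal H(\varphi)$ satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat f_n-f\|}{R_n^*(f)}\ge2.$$

*Proof.* Suppose that (4.6) holds, and let $f\in\mathcal H(\varphi)$. If $B(m)\asymp m^{-2}$, then $\rho_N(f)\asymp N^{-2/(d+4)}$, so $\rho_{\bar n}(f)/\rho_n(f)\to0$.

Otherwise $m^2B(m)\to\infty$, and hence $n^{2/(d+4)}\rho_n(f)\to\infty$. On the other hand, the choice $m=\lceil n^{1/(d+4)}(\log n)^{1/d}\rceil$ gives $\rho_{\bar n}(f)=O(n^{-2/(d+4)})$. Again the ratio tends to zero. In both cases (2.7) and Theorem 3.4 apply.

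Now suppose that (4.6) fails. Use Section 4.2.1 with $F_0=g$ and $\eta_k\to0$. Since $F_{k-1}$ is smooth, at step $k$ we may take $a_n=C_kn^{-2/(d+4)}$ with $C_k$ large. Then
$$J_{n+1}/J_n\to1,\qquad\log J_n\asymp\log n,\qquad a_nJ_n^2\le C_k'(\log n)^{2/d}.\tag{4.7}$$
These relations and the failure of (4.6) give $\liminf_na_n/\varphi(1/J_n)=0$. So we can choose $n_k$ with $A_ka_{n_k}\le2^{-k}\varphi(1/J_{n_k})$.

Every modulus satisfies $\varphi(t)\ge\varphi(1/J)\min(1,t^2J^2)$. Hence (4.1) gives $\omega(p_k,t)\le2^{-k}\varphi(t)$ for $t\le1$. Thus $f\in\mathcal H(\varphi)$, and (4.5) completes the proof. $\square$

In particular, for every $s<2$, no rule is asymptotically optimal throughout $\mathcal H(t^s)$.

## 4.5 Finding the order of the remainder

**Theorem 4.5.** *Assume (A1).*

*(i) Let $N_n$ be integers with $N_n/(n\log n)\to\infty$. For every sequence of estimators, some density $f$ supported in $[0,1]^d$ satisfies*
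$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat f_n-f\|-R_n^*(f)}{R_{N_n}^*(f)}=\infty.$$

*(ii) Let $0<s<2$. Let $\mathcal S$ be the class of densities supported in $[0,1]^d$ with $\omega(f,t)\le Lt^s$ for $t\le1$, where $L$ is a sufficiently large constant. Then, as $n\to\infty$,*
$$\inf_{\hat f_n}\ \sup_{f\in\mathcal S}\big\{\mathbb E\|\hat f_n-f\|-R_n^*(f)\big\}\asymp(n\log n)^{-s/(2s+d)}.$$
*The estimate $f_{n,\hat m}$ attains this order without knowledge of $s$ or $L$.*

*Proof.* (i) Use Section 4.2.1 with $F_0=g$, $\eta_k=1/2$ and $a_n=C_kn^{-2/(d+4)}$. By (4.1) and (4.7), the density produced at step $k$ and sample size $n$ has bias at most $C_k''(\log n)^{2/d}m^{-2}$. Lemma 2.2 then gives, for fixed $k$,
$$R_{N_n}^*(f^{(k)})=O\big((\log n/N_n)^{2/(d+4)}\big)=o(a_n).$$
Choose $n_k$ so that this is at most $s_k/k$. The limit density satisfies $R^*_{N_{n_k}}(f)=o(s_k)$, and (4.5) proves the claim.

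(ii) Constants may now depend on $s$ and $L$. For the lower bound, apply Proposition 4.2 with $F=g$, $\eta=1/2$ and $a_n=(n\log n)^{-s/(2s+d)}$. This is allowed because $s<2$. Since $a_nJ_n^s\to1$, (4.1) gives $\omega(p,t)\le2At^s$. Hence $f\in\mathcal S$ when $L$ is large, and the excess risk at $f$ is at least $a_n/A$.

For the upper bound, note that $\mathcal S$ is compact in $L^1$ by the Kolmogorov–Riesz theorem. Since $\gamma_f$ is positive and continuous in $f$, it is bounded away from zero on $\mathcal S$.

Lemmas 2.1 and 2.2 give $R_n^*\le Cn^{-s/(2s+d)}$ on $\mathcal S$. By (2.4), a nearly optimal $m$ is therefore at most $Cn^{1/(2s+d)}$. For large $n$ this is below $l=\lceil\bar n^{1/(2s+d)}\rceil$, and $R_{\bar n}(l)\le Ca_n$. Theorem 3.3 applies, and its last term is negligible because $s/(2s+d)<2/5$. $\square$

# 5 Conclusion and Future work

For compactly supported densities, and for all densities when the cuts are Poisson, the price of choosing $m$ from the data is at most of the order of the best error attainable with $n\log n$ observations. Among compactly supported densities with a given oracle rate, asymptotic optimality is possible exactly when this price is negligible.

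The rule $\hat m$ is a theoretical construction. Its constants are large, and we have run no simulations. Further work could address:

- a version of the risk estimate that is practical at moderate sample sizes;
- the corresponding result for the regression estimate, whose denominator is random;
- kernels generated by random cuts of a sphere.
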